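# Depth Limits the Speed-Up of Learned Mirror Maps over Linear Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learning can shorten adaptation to a new task by learning the geometry of the optimizer. A recent proposal replaces the learned linear preconditioner with a mirror map generated by an input-convex neural network. This work determines how much that replacement can gain. Consider any family of few-shot least-squares tasks in dimension $d$, and a network of depth $I$ that satisfies the standard step-size condition. Suppose that $K$ mirror descent steps halve every residual with norm between $1$ and $d$. Then a single fixed preconditioner, obtained by averaging the network's Hessians, does so in $\mathcal O(KI/\log 2I)$ steps. The factor is independent of the dimension, width, weights and activations, and a softplus network attains it. If only residuals of one size must be halved, the largest gain at bounded depth is $\Theta(\log d)$. Without any step-size condition, bounded-depth networks need $\Omega(d/\log d)$ steps on a regression family that a classical mirror map handles in one. The lower bounds rest on a new Gaussian comparison inequality for input-convex networks.

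## 1 Introduction

Optimization-based meta-learning adapts a shared model to a new task with a few descent steps [2]. Meta-training differentiates through these steps, so their number $K$ largely determines its cost. A popular way to keep $K$ small is to learn a preconditioner shared by all tasks [3], [4].

Zhang, Li and Giannakis [1] go further. Their algorithm, MetaMiDA, replaces preconditioned gradient descent (PGD) by mirror descent, and learns the conjugate $h^*$ of the distance-generating function. They model $h^*$ by an $I$-layer input-convex neural network (ICNN) [5] plus a quadratic term, and prove that the network is convex and smooth. Their experiments use $I\le3$ and show faster adaptation than PGD, which they attribute to the greater expressiveness of the geometry.

There is good reason to hope for a large gain. Suitable mirror maps beat every preconditioner by a factor of order $d/\log d$, and ICNNs of unbounded depth approximate all convex functions on compact sets [7]. This paper shows that the gain is governed by depth, and that no amount of width compensates. The contributions are as follows.

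- **C1.** A Gaussian comparison inequality is proved for ICNNs of arbitrary width. It implies that one average of the network's Hessians captures the network's growth in all directions, up to a factor $I/\log 2I$ (Theorems 1 and 2).
- **C2.** Lower bounds on the number of adaptation steps follow. They apply to every least-squares family, have a task-by-task version for convex losses, and on a specific family need no step-size condition (Theorems 3–5).
- **C3.** Networks with the activations suggested in [1] attain the least-squares bound. The largest speed-up is $\Theta(I/\log I)$ over a wide range of residual sizes, and $\Theta(\log d)$ at bounded depth for a single size (Theorem 6 and Corollary 7).

**Notation.** Bold lowercase and capital letters denote vectors and matrices. The norm $\|\cdot\|$ is Euclidean, $\mathbf e_i$ is a coordinate vector, and $t_+:=\max\{t,0\}$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout,
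$$\Lambda_I:=\frac{I}{\log 2I}.$$

## 2 Preliminaries

This section specifies the networks and updates under comparison, and reviews related results.

### 2.1 Problem setup

Let $\mathcal N_0$ be the set of affine functions. For $I\ge1$, let $\mathcal N_I$ consist of all finite sums
$$a(\mathbf z)+\sum_j w_j\,\sigma_j(p_j(\mathbf z)),$$
where $a$ is affine, $w_j\ge0$, $p_j\in\mathcal N_{I-1}$, and each $\sigma_j:\mathbb R\to\mathbb R$ is convex and non-decreasing. These classes increase with $I$. They are closed under non-negative combinations and affine changes of the input. The class $\mathcal N_I$ contains every $I$-layer network of [1, Theorem 1]. It also contains the optional positive semi-definite quadratic term, because $t^2=t_+^2+(-t)_+^2$.

Given a training loss $\ell$, MetaMiDA starts from a shared $\mathbf z^0$ and iterates
$$\boldsymbol\phi^k=\nabla h^*(\mathbf z^k),\qquad \mathbf z^{k+1}=\mathbf z^k-\alpha\nabla\ell(\boldsymbol\phi^k). \tag{1}$$
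Replacing $h^*$ by $h^*(\mathbf z^0+\alpha\,\cdot)/\alpha$ changes neither the depth nor the primal iterates. We therefore take $\alpha=1$ and $\mathbf z^0=\mathbf 0$, and define
$$H(\mathbf z):=h^*(\mathbf z)-h^*(\mathbf 0)-\langle\boldsymbol\phi^0,\mathbf z\rangle\ \ge 0 .$$
Then $\boldsymbol\phi^k=\boldsymbol\phi^0+\nabla H(\mathbf z^k)$. The Bregman divergence from the initialization is
$$D_h(\boldsymbol\phi,\boldsymbol\phi^0)=\sup_{\mathbf z}\ \langle\boldsymbol\phi-\boldsymbol\phi^0,\mathbf z\rangle-H(\mathbf z).$$
The competitor is PGD with a shared matrix $\mathbf P\succeq0$:
$$\hat{\boldsymbol\phi}^{k+1}=\hat{\boldsymbol\phi}^k-\mathbf P\nabla\ell(\hat{\boldsymbol\phi}^k),\qquad \hat{\boldsymbol\phi}^0=\boldsymbol\phi^0. \tag{2}$$

Call $h^*$ *smooth* if its gradient is Lipschitz. In that case, let $\mathcal C$ be the closed convex hull of its Hessians, which exist almost everywhere. This is a compact set of positive semi-definite matrices.

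A *least-squares family* is a set $\mathcal X$ of design matrices with $d$ columns and any number of rows (shots). Its tasks are $\ell(\boldsymbol\phi)=\frac12\|\mathbf X\boldsymbol\phi-\mathbf y\|^2$ with $\mathbf X\in\mathcal X$. Write $\mathbf r^k:=\mathbf y-\mathbf X\boldsymbol\phi^k$ for the residual. A method *halves on $[1,R]$ in $K$ steps* if
$$\|\mathbf r^K\|\le\tfrac12\|\mathbf r^0\|\quad\text{for all }\mathbf X\in\mathcal X\text{ and all }\mathbf y\text{ with }1\le\|\mathbf r^0\|\le R .$$

### 2.2 Past works on mirror maps and convex networks

ICNN mirror maps were also learned by Tan et al. [6]. That work and [1] provide convergence guarantees and experiments. For unrestricted potentials, the advantage of nonlinear updates is classical: see the $p$-norm algorithms [8], [9], and the lower bounds against all linear methods of Levy and Duchi [10]. Those results do not restrict the architecture of the potential.

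Depth lower bounds for ICNNs mostly concern exact representation of piecewise-linear functions [13]–[15]. In particular, Bakaev et al. [15] show that the maximum of $n$ numbers needs ReLU depth $n-1$. Bakaev, Brunck and Yehudayoff [16] prove inapproximability of simplices in a related polytope model. As in [15], our induction works backward from the output and removes one activation at a time. We know of no earlier bound that relates ICNN depth to an iteration count.

Three other ideas are borrowed. Theorem 2 is in the spirit of Kwapień's theorem [17], and its minimax step is standard in factorization theory [18]. Convex networks were used as test functions for the convex order in [19]. Comparison with a Gaussian is modeled on Talagrand's theorem [20], which requires subgaussian marginals. Theorem 1 requires only a weak second-moment condition, and pays for this through the depth.

### 2.3 Key challenge

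A fast mirror map need not approximate any prescribed potential, so an inapproximability result does not bound $K$. Unlimited width rules out counting parameters. Moreover, biases let a network use different curvature at different distances from the initialization. What is needed is an inequality that holds for the whole cone $\mathcal N_I$ and treats all distances together.

## 3 Limits of learned loss geometries

This section develops such an inequality and applies it to (1). The proofs are in the Appendices.

### 3.1 Gaussian comparison for convex networks

For a finite measure $\mu$ on $\mathbb R^n$, let $|\mu|$ be its mass and $\mathbf v(\mu):=\int\mathbf x\,d\mu$ its first moment. Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^n$.

**Theorem 1 (Gaussian comparison).** *Let $\mu$ be a finitely supported measure of mass $m>0$, whose atoms have mass at least $\omega>0$. Suppose that*
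$$\|\mathbf v(\mu')\|^2\le|\mu'|\qquad\text{for every measure }0\le\mu'\le\mu. \tag{3}$$
*If $H\in\mathcal N_I$ is non-negative and $\mathbb E H(\rho\mathbf g)\le G\rho^2$ for all $\rho>0$, then*
$$\int H\,d\mu\le C\,\Lambda_I\log(2m/\omega)\,G .$$

The idea is that each activation selects a subset of the atoms, so a path through the network makes at most $I$ nested selections. We construct one mixture, made essentially of Gaussians, that can reproduce the masses and first moments of any such sequence of selections. Using Gaussian tail events to do so saves the factor $\log 2I$.

### 3.2 From a network to a preconditioner

Applying Theorem 1 to a measure spread over dyadic distances gives the main structural result.

**Theorem 2 (One average Hessian suffices).** *There is an absolute constant $C_0\ge1$ for which the following holds with*
$$\lambda_R:=C_0\,\Lambda_I\Big(1+\frac{\log d}{\log 2R}\Big).$$
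*Let $h^*\in\mathcal N_I$ be smooth, $R\ge1$ and $\beta>0$. There exists $\mathbf P\in\mathcal C$ such that, for every $\mathbf x\in\mathbb R^d$,*
$$H(t\mathbf x)\ge\beta t^2\ \text{ for all }t\in[1,R]\quad\Longrightarrow\quad\mathbf x^\top\mathbf P\mathbf x\ge\beta/\lambda_R .$$

Note that $\lambda_1=\mathcal O(\Lambda_I\log 2d)$, while $\lambda_R=\mathcal O(\Lambda_I)$ for $R\ge d$.

*Remark 1 (Role of the architecture).* For any smooth convex function, growth along $\mathbf x$ implies that some Hessian is large along $\mathbf x$. That Hessian depends on $\mathbf x$. Theorem 2 provides one matrix for all directions, which is what a shared preconditioner requires.

### 3.3 Lower bounds on adaptation steps

The next two theorems use the following step-size condition.

**Assumption 1 (Stability).** *The potential $h^*$ is smooth, and each loss $\ell$ is convex and twice continuously differentiable. For all $\boldsymbol\phi$ and all $\mathbf M\in\mathcal C$, the eigenvalues of $\nabla^2\ell(\boldsymbol\phi)\mathbf M$ are at most $1$.*

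*Remark 2 (Relation to standard conditions).* By convexity, it suffices to check Assumption 1 on the Hessians of $h^*$. For least squares it reads $\mathbf X\nabla^2h^*(\mathbf z)\mathbf X^\top\preceq\mathbf I$, which is the usual relative smoothness condition [11], [12]. In the original units, it holds whenever $h^*$ is $G_h$-smooth in some norm, $\ell$ is $G_\ell$-smooth in the dual norm, and $\alpha G_hG_\ell\le1$. The convergence theorem of [1] imposes the stronger condition $\alpha G_hG_\ell<2^{1/K}-1$.

**Theorem 3 (Limit on the speed-up).** *Let $\mathcal X$ be any least-squares family, and let $h^*\in\mathcal N_I$ satisfy Assumption 1. If (1) halves on $[1,R]$ in $K$ steps, then some $\mathbf P\in\mathcal C$ satisfies*
$$\frac1{24\lambda_RK}\,\mathbf I\preceq\mathbf X\mathbf P\mathbf X^\top\preceq\mathbf I\qquad\text{for all }\mathbf X\in\mathcal X .$$
*In particular, (2) halves every residual in at most $24\lambda_RK$ steps.*

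To read this as a lower bound, let $\kappa(\mathcal X)$ be the infimum of all $\kappa$ for which some $\mathbf P\succeq0$ places the spectra of all $\mathbf X\mathbf P\mathbf X^\top$ in $[1/\kappa,1]$. For $R\ge d$, every stable depth-$I$ network needs
$$K\ \ge\ c\,\kappa(\mathcal X)\,\frac{\log 2I}{I}$$
steps, however it is trained.

Theorem 3 concerns the worst task of a family. The next result holds task by task, and hence on average under any task distribution.

**Theorem 4 (Task-by-task comparison).** *Let $h^*\in\mathcal N_I$ be smooth and $D>0$. There is a $\mathbf P\in\mathcal C$, depending only on $h^*$ and $D$, such that every loss obeying Assumption 1 satisfies*
$$\ell(\hat{\boldsymbol\phi}^k)\le\ell(\boldsymbol\phi)+\frac{2\lambda_1D}{k}\qquad\text{whenever }k\ge1\text{ and }D_h(\boldsymbol\phi,\boldsymbol\phi^0)\le D. \tag{4}$$
*With $D=4K\Delta$, every such least-squares loss with $\ell(\boldsymbol\phi^0)-\min\ell\le\Delta$ satisfies*
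$$\ell(\hat{\boldsymbol\phi}^k)\le\ell(\boldsymbol\phi^K)+\frac{8\lambda_1K}{k}\,\Delta. \tag{5}$$

The standard guarantee for mirror descent is $\ell(\boldsymbol\phi^k)\le\ell(\boldsymbol\phi)+D/k$ [11], [12]. Bound (4) recovers it with a linear update, up to the factor $2\lambda_1$. Bound (5) compares the losses that the two methods actually reach.

*Remark 3 (Stability matters for general families).* Consider one-shot designs $\mathbf x^\top$ with $\|\mathbf x\|_1=1$. The depth-two potential $\frac12\big(\sum_i\sqrt{z_i^2+1/(4d^2)}\big)^2$ reduces every residual of size at least $1$ to at most $1/2$ in one step. It violates Assumption 1. Comparing coordinate vectors with sign vectors divided by $d$ shows that $\kappa(\mathcal X)\ge d$.

For features normalized in $\ell_\infty$, no stability assumption is needed. Consider one-shot Huber regression with threshold $|y|$, so that
$$\nabla\ell_{\mathbf x,y}(\boldsymbol\phi)=\operatorname{clip}_{[-|y|,|y|]}\big(\langle\mathbf x,\boldsymbol\phi\rangle-y\big)\,\mathbf x .$$
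This loss equals the squared loss wherever the prediction is no worse than zero.

**Theorem 5 (Unconditional lower bound).** *Let $d\ge2$ and let $h^*\in\mathcal N_I$ be differentiable, with any step size and initialization. Suppose that $|\langle\mathbf x,\boldsymbol\phi^K\rangle-y|\le|y|/2$ for every task $\ell_{\mathbf x,y}$ with $\|\mathbf x\|_\infty=1$ and $|y|\ge1$. Then*
$$K\ge\frac{c\,d}{\Lambda_I\log d}.$$
*In contrast, $h^*=\frac12\|\cdot\|_p^2$ with $p=5\log d$ achieves $K=1$.*

## 4 Examples attaining the bounds

Let $\mathcal X_d$ be the family of one-shot designs $\mathbf x^\top$ with $\mathbf x\in\{\mathbf e_1,\dots,\mathbf e_d\}\cup\{\pm1\}^d$.

**Theorem 6 (Fast networks).** *For $d\ge2$, every preconditioner needs at least $d/4$ steps to halve on $\mathcal X_d$, for any $R\ge1$. The following networks have finite width and satisfy Assumption 1 on $\mathcal X_d$.*

*i) For every $R\ge1$, a softplus network in $\mathcal N_{2d}$ halves on $[1,R]$ in $\mathcal O(\log d)$ steps.*

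*ii) If $d$ is a power of two, an ELU network in $\mathcal N_1$, with a positive semi-definite quadratic term, halves on $[1,1]$ in $\mathcal O(d/\log d)$ steps.*

Part i) realizes the $p$-norm algorithm [8], [9] as a network, using the max-stability of Fréchet variables [21]. Part ii) superposes $\log_2d$ families of ridge functions. All of them help along the coordinate axes, but their total curvature at any point is bounded.

Let $S(I,d,R)$ be the supremum of $K_{\rm PGD}/K$ over least-squares families in dimension $d$ and stable $h^*\in\mathcal N_I$ that halve on $[1,R]$ in $K$ steps. Here $K_{\rm PGD}$ is the number of steps that the best preconditioner needs.

**Corollary 7 (Exact order of the speed-up).**
$$S(I,d,R)=\Theta(I/\log I)\quad\text{for }4\le I\le2d\text{ and }R\ge d,$$
$$S(I,d,1)=\Theta(\log d)\quad\text{for fixed }I\text{ and }d\ge2 .$$

The upper bounds are Theorem 3. For the lower bounds, apply Theorem 6 in dimension $\lfloor I/2\rfloor$ or $2^{\lfloor\log_2d\rfloor}$, and pad the designs with zeros.

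## 5 Concluding remarks

On least-squares tasks with a wide range of residual sizes, a stable input-convex mirror map of depth $I$ is at most $\mathcal O(I/\log 2I)$ times faster than the best preconditioner, and this order is attained. At the depths used in [1], the gain is bounded by a constant. A gain polynomial in $d$ requires polynomial depth, an unstable update, or a different architecture.

These results do not contradict the experiments of [1]. The constants here are large and have not been optimized. The matrix $\mathbf P$ is dense, whereas practical baselines are structured. The analysis concerns convex training losses, and does not address generalization. Finally, the implementation in [1] permits an indefinite quadratic term, which falls outside both its convexity guarantee and the class studied here.

## Appendix A: Proof of Theorem 1

Say that a measure $\nu$ *dominates* $\nu'$ if $\int f\,d\nu\ge\int f\,d\nu'$ for every non-negative convex $f$. A measure dominates anything obtained from it by discarding mass. By Jensen's inequality, it also dominates the result of collapsing any part of it to that part's barycenter. All measures below have finite first moments, so integrals of convex functions are well defined in $(-\infty,\infty]$.

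**Step 1: Reduction to nested selections.** A *chain* is a sequence $\mu=\mu_0,\mu_1,\dots,\mu_i$ with $i\le I$, in which each measure is the restriction of its predecessor to a non-empty set of its atoms. We will assign to each chain a measure $\nu_i$, depending only on $\mu_0,\dots,\mu_i$, such that
$$|\nu_i|=|\mu_i|,\qquad\mathbf v(\nu_i)=\mathbf v(\mu_i),\qquad\nu_{i-1}\text{ dominates }\nu_i. \tag{6}$$

We claim that (6) implies $\int f\,d\mu_i\le\int f\,d\nu_i$ for every chain and every $f\in\mathcal N_j$ with $i+j\le I$. The proof is by induction on $j$. Affine functions give equality, so by linearity it suffices to treat $f=\sigma(p)$ with $p\in\mathcal N_{j-1}$.

Choose a supporting line of $\sigma$ at each of the finitely many values of $p$ on the support of $\mu_i$, and let $\tilde\sigma$ be their maximum. Then $\tilde\sigma\le\sigma$, with equality at those values. Moreover, $\tilde\sigma(t)$ is a constant plus a non-negative combination of $t$ and of hinges $(t-t_l)_+$. The inductive hypothesis covers $p$ itself. After absorbing $t_l$ into $p$, it remains to treat $p_+$.

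If $p\le0$ on the support of $\mu_i$, there is nothing to prove. Otherwise, let $\mu_{i+1}$ be the restriction of $\mu_i$ to $\{p>0\}$. Then
$$\int p_+\,d\mu_i=\int p\,d\mu_{i+1}\le\int p\,d\nu_{i+1}\le\int p_+\,d\nu_{i+1}\le\int p_+\,d\nu_i .$$
This proves the claim. In particular, $\int H\,d\mu\le\int H\,d\nu_0$.

**Step 2: Small moves.** Put $J:=\max\{2,\lceil I^{1/3}\rceil\}$ and $N:=J^3$. Then $I\le N\le8I$ and $N/\log J\le32\Lambda_I$.

Pass from $\mu_i$ to $\mu_{i+1}$ along the segment joining them, in $\tau:=\lceil N\log(|\mu_i|/|\mu_{i+1}|)\rceil$ moves that each multiply the mass by the same factor. No move is made if the two measures coincide. Call the measure removed in a move a *slice*. Suppose a slice has mass $b$, and the mass just before its removal is $m'$. Then:

- in all cases, $b\le m'/N$;
- if $\tau=1$, then $b\ge\omega$;
- if $\tau\ge2$, then $b\ge(1-e^{-1/(2N)})m'\ge m'/(4N)\ge\omega/(4N)$.

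The *level* of the slice is the integer power of two $u$ with $u/2<b\le u$. All levels lie in the set $U$ of powers of two in $[\omega/(4N),\,2m/N)$, and $|U|\le\log_2(16m/\omega)$.

A chain has fewer than $9N$ slices of any level $u$. Indeed, at most $I\le N$ of them have $\tau=1$. Just before the first one with $\tau\ge2$, the mass is at most $4Nu$, and each of them removes more than $u/2$.

**Step 3: The comparison measure.** Set
$$\theta:=\frac1{177},\qquad\rho_u^2:=\frac{24}{\theta^2u\log J}.$$
When the current measure has mass $m'$ and first moment $\mathbf v'$, the comparison measure is the sum of three parts.

1. An *anchor*, which is an atom of mass $\theta m'$ at $\mathbf v'/(\theta m')$.
2. For each $u\in U$ with $u<2m'/N$, a collection of $11J^2$ *cells*. A cell is a centered Gaussian measure with mass $w$ and covariance $\rho_u^2\mathbf S$. Initially $w=4\theta Ju$ and $\mathbf S=\mathbf I$. Both can only decrease.
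3. An atom at the origin that brings the total mass to $m'$.

The cells have total mass at most $\sum_{u<2m'/N}44\theta Nu\le176\theta m'$. Hence the third part is non-negative. The first two conditions in (6) hold by construction. It remains to specify how cells change in a move, and to verify domination.

**Step 4: Choosing a cell.** Suppose a slice of mass $b$, first moment $\mathbf s$ and level $u$ is removed. Since $u<2b\le2m'/N$, the cells of level $u$ are present. By (3), $\|\mathbf s\|^2\le u$.

Say that an earlier slice of the same level, with first moment $\tilde{\mathbf s}$, *conflicts* with this one if $|\langle\mathbf s,\tilde{\mathbf s}\rangle|>u/J$. Take $n_0\ge1$ conflicting slices whose inner products have the same sign. Their sum is a sub-measure of $\mu$ of mass at most $n_0u$. By (3) and Cauchy–Schwarz,
$$n_0u/J<\sqrt{n_0u}\,\sqrt u,$$
so $n_0<J^2$. Thus fewer than $2J^2$ slices conflict.

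By Step 2, fewer than $9N/J=9J^2$ cells of this level have already been assigned $J$ slices. Hence some cell has fewer than $J$ slices, none of them conflicting. Assign the current slice to the first such cell, and define
$$\mathbf c:=\frac{2b}{m'}\mathbf v',\qquad\mathbf f:=\mathbf c-\mathbf s .$$
By (3), $\|\mathbf c\|^2\le4b^2/m'\le4u/N$.

Consider all slices assigned to this cell, including the current one. There are at most $J$ of them. The Gram matrix of their first moments has diagonal entries at most $u$, and off-diagonal entries at most $u/J$ in absolute value. Therefore $\sum\mathbf s\mathbf s^\top\preceq2u\mathbf I$. Also, $\sum\|\mathbf c\|^2\le4u/J^2\le u$. It follows that
$$\sum\mathbf f\mathbf f^\top\preceq2\sum\mathbf s\mathbf s^\top+2\sum\mathbf c\mathbf c^\top\preceq6u\,\mathbf I .$$
Consequently, the update
$$\mathbf S\leftarrow\mathbf S-\frac{\mathbf f\mathbf f^\top}{6u},\qquad w\leftarrow w-2\theta b$$
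always preserves $\mathbf S\succeq0$ and $w\ge2\theta Ju$.

**Step 5: Domination.** A sample from the chosen cell, before its update, can be written as
$$\mathbf z'+\gamma\,\rho_u\mathbf f/\sqrt{6u}.$$
Here $\mathbf z'$ is centered Gaussian with the updated covariance, and $\gamma$ is an independent standard normal variable.

Let $q:=\theta b/w\le1/(2J)$, with $w$ the mass before the update. Split the cell according to whether $\gamma$ lies in its upper $q$-tail, in its lower $q$-tail, or between them. The middle part dominates the updated cell, by Jensen's inequality in $\gamma$.

Each tail has mass $\theta b$. Their barycenters are $\pm a\mathbf f$, where Lemma 9 gives
$$a\ge\frac{\rho_u\sqrt{\log J}}{\sqrt{6u}}=\frac2{\theta u}\ge\frac1{\theta b}.$$
For convex $f$, the sum $f(a\mathbf f)+f(-a\mathbf f)$ is non-decreasing in $a\ge0$. We may therefore move the two barycenters to $\pm\mathbf f/(\theta b)$, and then discard the one with the minus sign. This leaves an atom of mass $\theta b$ and first moment $\mathbf f$.

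Next, discard mass $2\theta b$ from the anchor. What remains has mass $\theta(m'-2b)$ and first moment $\mathbf v'-\mathbf c$. Merging it with the atom just obtained gives mass $\theta(m'-b)$ and first moment $\mathbf v'-\mathbf s$. This is the new anchor.

Finally, collapse to the origin all cells whose levels no longer satisfy $u<2(m'-b)/N$. The resulting measure has total mass $m'-3\theta b\ge m'-b$. It therefore equals the new comparison measure plus surplus mass at the origin, which we discard. This establishes (6).

**Step 6: Conclusion.** Jensen's inequality gives $H(\mathbf 0)\le G\rho^2$ for all $\rho>0$, so $H(\mathbf 0)=0$. For $\mathbf x\ne\mathbf 0$ and $\rho=\sqrt{\pi/2}\,\|\mathbf x\|$, the mean of $\rho\mathbf g$ given $\langle\mathbf g,\mathbf x\rangle>0$ is $\mathbf x$. Since $H\ge0$,
$$H(\mathbf x)\le2\,\mathbb EH(\rho\mathbf g)\le\pi G\|\mathbf x\|^2 .$$
By (3), the initial anchor thus contributes at most $\pi G/\theta$. Adding the cells,
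$$\int H\,d\nu_0\le\frac{\pi G}\theta+\sum_{u\in U}44\theta Nu\,\rho_u^2G=\frac G\theta\Big(\pi+1056\,|U|\,\frac N{\log J}\Big).$$
The bounds on $|U|$ and $N/\log J$ from Step 2 complete the proof. ∎

## Appendix B: Proof of Theorem 2

Let $\mathcal S$ be the set of $\mathbf x$ satisfying the growth condition. Since $\mathcal C$ is compact, it suffices to find $\mathbf P$ for each finite subset of $\mathcal S$. By the minimax theorem, it is then enough to prove
$$G_\Sigma:=\max_{\mathbf M\in\mathcal C}\operatorname{tr}(\mathbf M\boldsymbol\Sigma)\ge\beta/\lambda_R$$
for every convex combination $\boldsymbol\Sigma=\sum_i\pi_i\mathbf x_i\mathbf x_i^\top$ with $\mathbf x_i\in\mathcal S$.

By Carathéodory's theorem, we may assume that there are at most $d(d+1)/2+1\le2d^2$ terms. Keep only the indices with $\pi_i\ge1/(4d^2)$. Their total weight is at least $1/2$.

Let $\mathbf A$ have the columns $\sqrt{3\pi_i}\,\mathbf x_i$ for these indices, and put $\tilde H(\mathbf w):=H(\mathbf A\mathbf w)$. Then $\tilde H\in\mathcal N_I$ and $\mathbf A\mathbf A^\top\preceq3\boldsymbol\Sigma$. Lemma 8 gives
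$$\mathbb E\tilde H(\rho\mathbf g)\le\tfrac32G_\Sigma\,\rho^2 .$$

Let $L:=1+\lfloor\log_2R\rfloor$. Define $\mu$ by placing mass $\pi_i4^{-l}$ at $2^l\mathbf e_i/\sqrt{3\pi_i}$, for $0\le l<L$. A sub-measure $\mu'$ retains fractions $f_{il}\in[0,1]$ of these masses, and
$$\|\mathbf v(\mu')\|^2=\sum_i\frac{\pi_i}3\Big(\sum_l2^{-l}f_{il}\Big)^2\le\sum_i\frac{\pi_i}3\sum_l2^{-l}f_{il}\Big(2^{-l}+2\sum_{l'>l}2^{-l'}\Big)\le|\mu'|. \tag{7}$$
So (3) holds. We have $m\le4/3$, and may take $\omega=4^{-L}/d^2$. Theorem 1 now yields
$$\frac{\beta L}2\le\sum_{i,l}\pi_i4^{-l}H(2^l\mathbf x_i)=\int\tilde H\,d\mu\le C\Lambda_I(L+\log d)\,G_\Sigma .$$
Since $L\ge\frac12\log_22R$, the claim follows. ∎

## Appendix C: Proofs of Theorems 3 and 4

For a least-squares task, $\mathbf z^{k+1}=\mathbf z^k+\mathbf X^\top\mathbf r^k$. By Lemma 8,
$$\mathbf r^{k+1}=(\mathbf I-\mathbf X\mathbf M_k\mathbf X^\top)\mathbf r^k\quad\text{for some }\mathbf M_k\in\mathcal C. \tag{8}$$
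Under Assumption 1, $\|\mathbf r^k\|$ is therefore non-increasing. Note also that $\mathbf X\nabla H(\mathbf z^K)=\mathbf r^0-\mathbf r^K$.

*Proof of Theorem 3.* Fix $\mathbf X\in\mathcal X$, a unit vector $\mathbf u$, and $t\in[1,R]$. Choose $\mathbf y$ so that $\mathbf r^0=t\mathbf u$. Then $\mathbf z^K=\mathbf X^\top\mathbf s$ with $\|\mathbf s\|\le Kt$, and $\|\mathbf r^K\|\le t/2$. Convexity of $H$ and $H(\mathbf z^K)\ge0$ give
$$H(6Kt\,\mathbf X^\top\mathbf u)\ge\langle\mathbf r^0-\mathbf r^K,\ 6Kt\,\mathbf u-\mathbf s\rangle\ge3Kt^2-\tfrac32Kt^2=\tfrac32Kt^2 .$$
Apply Theorem 2 with $\beta=3K/2$. The resulting $\mathbf P\in\mathcal C$ satisfies
$$36K^2\,\mathbf u^\top\mathbf X\mathbf P\mathbf X^\top\mathbf u\ge\frac{3K}{2\lambda_R}$$
for all $\mathbf X$ and $\mathbf u$, which is the stated lower bound. The upper bound is Assumption 1. Each PGD step thus contracts the residual by the factor $1-1/(24\lambda_RK)$. ∎

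*Proof of Theorem 4.* Take $\mathbf P$ from Theorem 2 with $R=1$ and $\beta=D$. If $\mathbf z^\top\mathbf P\mathbf z<D/\lambda_1$, then $H(\mathbf z)<D$, and hence
$$\langle\boldsymbol\phi-\boldsymbol\phi^0,\mathbf z\rangle\le D_h(\boldsymbol\phi,\boldsymbol\phi^0)+H(\mathbf z)\le2D .$$
It follows that $\boldsymbol\phi-\boldsymbol\phi^0$ is orthogonal to $\ker\mathbf P$, and equals $\mathbf P^{1/2}\mathbf w$ for some $\mathbf w$ with $\|\mathbf w\|^2\le4\lambda_1D$.

Iteration (2) is gradient descent, with unit step and started at $\mathbf 0$, on the convex $1$-smooth function $\ell(\boldsymbol\phi^0+\mathbf P^{1/2}\,\cdot)$. The standard bound $\|\mathbf w\|^2/(2k)$ on its excess over the value at $\mathbf w$ proves (4).

For least squares, replace $\mathbf y$ by its projection onto the range of $\mathbf X$. This shifts $\ell$ by a constant, and ensures $\|\mathbf r^k\|^2\le2\Delta$. Then
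$$D_h(\boldsymbol\phi^K,\boldsymbol\phi^0)=\langle\mathbf z^K,\nabla H(\mathbf z^K)\rangle-H(\mathbf z^K)\le\sum_{k<K}\langle\mathbf r^k,\mathbf r^0-\mathbf r^K\rangle\le4K\Delta .$$
Taking $\boldsymbol\phi=\boldsymbol\phi^K$ in (4) proves (5). ∎

## Appendix D: Proof of Theorem 5

Let $n:=\lfloor d/2\rfloor$. On each of $n$ disjoint pairs of coordinates, choose a vector of $\ell_\infty$-norm one that is orthogonal to $\boldsymbol\phi^0$. These vectors span an isometric copy of $\ell_\infty^n$. Restrict $H$ and the features to this subspace, and denote its basis by $\mathbf e_1,\dots,\mathbf e_n$.

For such a feature $\mathbf x$, the function $\psi_{\mathbf x}(s):=\frac d{ds}H(s\mathbf x)$ is non-decreasing, with $\psi_{\mathbf x}(0)=0$. For $y\ge1$, the iterates are $\mathbf z^k=s_k\mathbf x$, the predictions are $\psi_{\mathbf x}(s_k)$, and
$$s_{k+1}=s_k+\operatorname{clip}_{[-y,y]}\big(y-\psi_{\mathbf x}(s_k)\big),\qquad s_0=0,\quad s_1=y .$$

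If $\psi_{\mathbf x}(y)\ge2y$, then $s_2=0$. The iterates then cycle, and the error is always at least $y$, contrary to the hypothesis. Thus $\psi_{\mathbf x}(s)\le2\max\{s,1\}$ for $s\ge0$. Integrating gives $H(\mathbf z)\le\|\mathbf z\|_\infty^2+1$.

On the other hand, $s_K\le Ky$ implies $\psi_{\mathbf x}(Ky)\ge y/2$. Integrating gives $H(s\mathbf e_i)\ge(s^2-K^2)/(4K)$ for $s\ge K$.

Hence $\tilde H:=(H-1)_+\in\mathcal N_{I+1}$ satisfies
$$\tilde H(\mathbf z)\le\|\mathbf z\|_\infty^2,\qquad\tilde H(s\mathbf e_i)\ge\frac{s^2}{8K}\quad\text{for }s\ge4K .$$

Let $L:=\lceil\log_22n\rceil$, and let $\mu$ place mass $4^{-l}$ at $2^l\mathbf e_i/\sqrt3$ for $i\le n$ and $0\le l<L$. Calculation (7) with $\pi_i=1$ verifies (3), and $\log(2m/\omega)\le CL$. Apply Theorem 1 to $\tilde H(4\sqrt3K\,\cdot)$, with
$$G=48K^2\,\mathbb E\|\mathbf g\|_\infty^2\le CK^2\log2n .$$
The result is $2KnL\le C\Lambda_{I+1}LK^2\log2n$. Since $\Lambda_{I+1}\le2\Lambda_I$, this proves the lower bound.

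For $h^*=\frac12\|\cdot\|_p^2$, the first step predicts $y\|\mathbf x\|_p^2$. With $p=5\log d$, we have $1\le\|\mathbf x\|_p^2\le e^{2/5}<3/2$. ∎

## Appendix E: Proof of Theorem 6

**Preconditioners.** Halving requires $\mathbf x^\top\mathbf P\mathbf x\le2$ for every sign vector $\mathbf x$. Averaging gives $\operatorname{tr}\mathbf P\le2$, so some $P_{ii}\le2/d$. On the design $\mathbf e_i^\top$, the residual after $K$ steps is multiplied by $(1-P_{ii})^K\ge1-2K/d$. Thus $K\ge d/4$.

**A sufficient condition.** Let $\psi_{\mathbf x}(s):=\langle\mathbf x,\nabla H(s\mathbf x)\rangle$. It suffices that, for every design in $\mathcal X_d$,
$$\mathbf x^\top\nabla^2h^*\,\mathbf x\le1\ \text{ a.e.},\qquad|\psi_{\mathbf x}(\pm Kt/2)|\ge t/2\ \text{ for }t\in[1,R]. \tag{9}$$
The first condition is Assumption 1. By (8), the scalar residual then never changes sign and never grows. Suppose $|r^K|>t/2$, where $t=|r^0|$. Then $\mathbf z^K=s\mathbf x$ with $|s|>Kt/2$, while $|\psi_{\mathbf x}(s)|=t-|r^K|<t/2$. Since $\psi_{\mathbf x}$ is monotone, this contradicts (9).

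In each part, we first build an infinite-width potential that satisfies (9) with slack, and then make the width finite.

**Part i).** Set $p:=4+\log d$, $K:=\lceil32p\rceil$ and $B:=KR$. Let $\xi,\xi_1,\dots,\xi_d$ be independent, with $\Pr(\xi\le t)=\exp(-t^{-p})$. Then $\mathbb E\xi^2=\Gamma(1-2/p)<2$, and $\max_i\xi_i|z_i|$ has the law of $\|\mathbf z\|_p\,\xi$. Consequently,
$$F(\mathbf z):=\int_0^B\mathbb E\Big(\max_i\xi_i|z_i|-b\Big)_+db=\chi(\|\mathbf z\|_p),\qquad\chi'(s)=\mathbb E\big[\xi\min\{\xi s,B\}\big].$$

We have $\chi''\le2$ and $\chi'(s)\le2s$. Hence $\nabla^2F\preceq2\nabla^2(\frac12\|\cdot\|_p^2)$ away from the origin. The standard smoothness bound for the squared $p$-norm gives
$$\mathbf x^\top\nabla^2F\,\mathbf x\le2(p-1)\|\mathbf x\|_p^2\le2e^2p<15p .$$
Also, $\chi'(s)\ge\Pr(\xi\ge1)\,s\ge0.6s$ on $[0,B]$, and $\|\mathbf x\|_p\ge1$. So $F/(16p)$ satisfies (9), with $15/16$ in place of $1$ and $0.6t$ in place of the lower bound $t/2$.

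We now make four modifications. In each, the change in the gradient and the increase in the Hessian bound can be made arbitrarily small, uniformly on $\mathbb R^d$.

1. Replace $F$ by $F*\eta$, where $\eta$ is a smooth probability density with small compact support. This preserves the Hessian bound.
2. Replace the integral over $(\xi_1,\dots,\xi_d,b)$ by a sample average. For a.e. $\mathbf z$, the $i$-th partial derivative of the integrand is $\operatorname{sign}(z_i)\xi_i$ times the indicator of $\{\xi_i|z_i|>b,\ \xi_i|z_i|>\xi_j|z_j|\ \forall j\ne i\}$. This set is an intersection of $d$ half-spaces in the sampled variables. By Lemma 10, the gradients converge uniformly. After convolution with $\eta$, so do the Hessians.
3. Each sampled function is a maximum of $2d+1$ affine functions $a_j$. Replace it by $\tau\log\sum_je^{a_j/\tau}$, with $\tau$ small. This changes its values by at most $\tau\log(2d+1)$, so the derivatives of the convolution change by $\mathcal O(\tau)$.
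4. The function being convolved now has bounded second and third derivatives. Replace the convolution by a finite convex combination of translates.

Log-sum-exp is computed by the recursion
$$\log\sum_{j\le k}e^{a_j}=a_k+\operatorname{softplus}\Big(\log\sum_{j<k}e^{a_j}-a_k\Big).$$
The result is therefore a finite softplus network in $\mathcal N_{2d}$ that satisfies (9).

**Part ii).** Let $d=2^L$. Put $B_0:=\{1,\dots,d\}$, and let $B_{l+1}$ be a uniformly random half of $B_l$. Let $\mathbf a_l$ be standard Gaussian on the coordinates in $B_l$, and zero elsewhere. Define
$$\zeta(t):=\operatorname{ELU}(1-t)+\operatorname{ELU}(1+t),\qquad F(\mathbf z):=\sum_{l<L}\frac{2^l}d\,\mathbb E\,\zeta(\langle\mathbf a_l,\mathbf z\rangle).$$
The function $\zeta$ is even, and $\zeta''(t)=e^{1-|t|}\mathbb 1\{|t|>1\}$. In particular, $\zeta''(t)\le t^2$ and $\int\zeta''=2$.

Fix $\mathbf z$, and put $V_l:=\sum_{i\in B_l}z_i^2$. Let $\|\mathbf x\|_\infty\le1$. Given $B_l$, we can write
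$$\langle\mathbf a_l,\mathbf z\rangle=\sqrt{V_l}\,\gamma,\qquad\langle\mathbf a_l,\mathbf x\rangle=c_1\gamma+c_2\gamma',$$
with independent standard normals $\gamma,\gamma'$ and $c_1^2+c_2^2\le d/2^l$. Therefore
$$\mathbf x^\top\nabla^2F(\mathbf z)\mathbf x\le\sum_{l<L}\mathbb E\big[\zeta''(\sqrt{V_l}\gamma)(1+\gamma^2)\big]\le\sum_{l<L}\mathbb E\min\{4V_l,V_l^{-1/2}\}.$$
The bound $V_l^{-1/2}$ uses the fact that $1+t^2$ times the normal density is at most $1/2$.

The function $\Phi(V):=1-(1+V)^{-1/2}$ is concave, takes values in $[0,1]$, and satisfies
$$\Phi(V)-\Phi(V/2)\ge\frac V{4(1+V)^{3/2}}\ge\frac1{48}\min\{4V,V^{-1/2}\}.$$
Since $\mathbb E[V_{l+1}\mid B_l]=V_l/2$, concavity gives $\mathbb E\Phi(V_{l+1})\le\mathbb E\Phi(V_l/2)$. The sum telescopes, and $\mathbf x^\top\nabla^2F\,\mathbf x\le48$.

Each coordinate lies in $B_l$ with probability $2^{-l}$. Hence the derivative of $F(s\mathbf e_i)$ at $s=\pm1$ is $\pm c_0L/d$, where $c_0:=\mathbb E[\gamma\zeta'(\gamma)]\in(0,1)$. Set $K:=\lceil200d/(c_0L)\rceil$ and
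$$h^*(\mathbf z):=\frac{K^2}{400}F\Big(\frac{2\mathbf z}K\Big)+\frac{\|\mathbf z\|^2}{4d}.$$
Then $\mathbf x^\top\nabla^2h^*\mathbf x\le0.98$. Moreover, $|\psi_{\mathbf x}(\pm K/2)|\ge1$ for every design. The first term ensures this for coordinate vectors, and the second for sign vectors. So (9) holds with slack for $R=1$.

Finally, replace the expectations by sample averages. The superlevel sets of $\zeta''$ are unions of at most two intervals, so the Hessians converge uniformly by Lemma 10. The gradients converge at the finitely many points that appear in (9). A sufficiently large sample therefore satisfies (9). ∎

The architecture of [1] also applies an activation to the output. Both networks above, without the quadratic term, are bounded below and have bounded gradients. One more layer with a large bias puts them in that form while preserving (9).

## Appendix F: Useful lemmas

**Lemma 8.** *Let $h^*$ be smooth. For any $\mathbf z,\mathbf z'$, there is an $\mathbf M\in\mathcal C$ with $\nabla H(\mathbf z')-\nabla H(\mathbf z)=\mathbf M(\mathbf z'-\mathbf z)$. If $\mathbf w$ is centered Gaussian with covariance $\boldsymbol\Sigma$, then $\mathbb EH(\mathbf w)\le\frac12\max_{\mathbf M\in\mathcal C}\operatorname{tr}(\mathbf M\boldsymbol\Sigma)$.*

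*Proof.* Suppose first that $H$ is twice continuously differentiable. For the first claim, average the Hessian along the segment. For the second, use $H(\mathbf 0)=0$ and integrate
$$\frac d{dt}\mathbb EH(\sqrt t\,\mathbf w)=\tfrac12\mathbb E\operatorname{tr}\big(\nabla^2H(\sqrt t\,\mathbf w)\boldsymbol\Sigma\big)$$
over $[0,1]$. In general, mollify $H$. The Hessians of the mollified function lie in the compact convex set $\mathcal C$, so both claims pass to the limit. ∎

**Lemma 9.** *Let $\gamma$ be standard normal, with $\Pr(\gamma>a)=q\le1/2$. Then $t:=\mathbb E[\gamma\mid\gamma>a]$ satisfies $t^2\ge\log(1/(2q))$.*

*Proof.* Let $\varphi$ be the normal density. Since $t\ge a\ge0$, we have $q=\varphi(a)/t\ge\varphi(t)/t$. Using $t\le e^{(t^2-1)/2}$ gives $1/q\le\sqrt{2\pi/e}\,e^{t^2}\le2e^{t^2}$. ∎

The last lemma is the uniform law of large numbers for Vapnik–Chervonenkis classes [22, Sections 2.4 and 2.6].

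**Lemma 10.** *Let $\mathbf w_1,\mathbf w_2,\dots$ be i.i.d. vectors in a Euclidean space, and let $f(\mathbf w_1)$ be integrable. Let $\mathcal Q$ be the class of intersections of at most a fixed number of open or closed half-spaces. Then, almost surely,*
$$\sup_{Q\in\mathcal Q}\Big|\frac1n\sum_{j\le n}f(\mathbf w_j)\mathbb 1\{\mathbf w_j\in Q\}-\mathbb E\big[f(\mathbf w_1)\mathbb 1\{\mathbf w_1\in Q\}\big]\Big|\longrightarrow0 .$$
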